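\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,a4}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{The cost of integrating the driven Schr\"odinger equation with matrix--vector products}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
After discretization in space, a quantum system in a monochromatic field obeys $i\,du/dt=H(t)u$, where $H(t)=H_0+\cos(\Omega t)H_1+\sin(\Omega t)H_2$ is real symmetric and $\|H(t)\|\le\rho$. Without the field, Chebyshev and symplectic splitting methods reach time $T$ with a number of matrix--vector products proportional to $\theta=\rho T$, almost independently of the tolerance $\eps$.

We determine the cost when the field is present. For $\Omega\le\rho$, large $\theta$ and $\theta\e^{-\theta}\le\eps\le1/4$, the number of products needed in the worst case is, up to absolute constants,
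\[
 \theta\,\frac{y}{\log(1+y)},\qquad y=\frac{\Omega}{\rho}\log\frac{\theta}{\eps}.
\]
The lower bound covers all adaptive and randomized algorithms. At fixed $\eps$ and $\Omega/\rho$ the cost thus grows like $\theta\log\theta/\log\log\theta$, and no method is linear in time. If instead $y\to0$ and $\log(\theta/\eps)=o(\theta)$, we construct a method with $(1+o(1))\theta$ products. If moreover $(\Omega/\rho)^2\theta\log^3(\theta/\eps)=o(\eps^2)$, a randomized symplectic splitting method needs only $(1+o(1))\theta$ products with real vectors. Both leading constants are optimal. Arithmetic is exact throughout.
\end{abstract}

\section{Introduction}

The interaction of atoms, molecules and solids with laser light is described by a Schr\"odinger equation whose Hamiltonian oscillates in time. For a monochromatic field, discretization in space leads to
\begin{equation}\label{eq}
 i\frac{du}{dt}=H(t)u,\qquad H(t)=H_0+\cos(\Omega t)H_1+\sin(\Omega t)H_2,\qquad u(0)=u_0,
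\end{equation}
with matrices so large that one can only afford to multiply them by vectors. Let $\rho$ be a bound for $\|H(t)\|$, let $T$ be the final time, and put $\theta=\rho T$.

For constant $H$, the Chebyshev method \cite{TK} needs about $\theta$ products, and the tolerance enters only through a term of lower order. Symplectic splitting methods \cite{GM,BCM08} can do better. Blanes, Casas and Murua \cite{BCM11} derived error estimates for them that need no regularity of the data, and used these to design schemes for a prescribed \emph{scaled time step}, the amount of $\theta$ covered by one stage. Their schemes gain accuracy by adding stages at a fixed scaled step, that is, at no extra cost per unit time. In \cite{BCM15} they report a gain of a factor between $1.4$ and $2$ over the Chebyshev method.

Many integrators are available for time dependent Hamiltonians, among them Magnus methods \cite{HL}, the $(t,t')$ method \cite{PKM}, semi-global propagators \cite{STK} and symplectic time-average propagators \cite{BCM17}. It is natural to ask whether any method can retain for (\ref{eq}) a cost per unit time that is independent of the tolerance $\eps$ and of $T$.

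We show that none can, and we find the optimal cost. If $\Omega\le\rho$, $\theta$ is large and $\theta\e^{-\theta}\le\eps\le1/4$, the worst-case number of products is of order $\theta y/\log(1+y)$, where $y=(\Omega/\rho)\log(\theta/\eps)$. The cost is therefore linear in $\theta$ exactly when $y$ is bounded. For $y\to0$ and $\log(\theta/\eps)=o(\theta)$ we also obtain the leading constant. For still slower fields and moderate tolerances we show that symplectic splitting halves the work in real arithmetic and is optimal.

The main contribution is the lower bound. It is not a quadrature estimate, since the dependence on time is known exactly. The mechanism is that the field creates faint harmonics far outside $[-\rho,\rho]$, and that over a long time a faint harmonic can carry a whole wave function across a bond of a lattice. We use many harmonics at once to send more independent signals through one unknown matrix than $\mathcal O(\theta)$ products can reveal.

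Hiding a random matrix from an algorithm is an established technique for eigenvalue problems and linear systems \cite{SER,DEM}, and bounding cost by a rank across a cut recalls Nisan's method \cite{Nisan}. We know of no earlier bound for (\ref{eq}) that is superlinear in $\theta$ at fixed tolerance. Upper bounds for periodic Hamiltonians on a quantum computer are given in \cite{MF}. There one query acts on all Fourier modes together, so those bounds do not count products.

Section \ref{sec2} fixes the cost model and states the results. The lower bounds are proved in section \ref{sec3}, and methods attaining them are built in section \ref{sec4}. Section \ref{sec5} discusses consequences and limitations.

\section{Space and time discretization}\label{sec2}

We consider (\ref{eq}) with real symmetric matrices $H_0,H_1,H_2$ of any dimension, subject to $\|H(t)\|\le\rho$ for all real $t$, and with $\|u_0\|\le1$. Norms are Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm.

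A \emph{product} is an evaluation $v\mapsto(H_0v,H_1v,H_2v)$ at a complex vector $v$. It is a \emph{real product} if $v$ is real. With Fourier collocation and a dipole coupling, $H_1$ and $H_2$ are diagonal, so a product costs one pair of fast Fourier transforms and a real product costs half as much.

An \emph{algorithm} knows $\rho,\Omega,T,\eps$ and $u_0$, and learns about the matrices through products. It may choose each vector in any measurable way from the earlier answers and from random numbers. All other computation is exact and free. We denote by $M$ the least number of products with which an algorithm returns, for every such problem, a vector within $\eps$ of $u(T)$ with probability at least $2/3$. We write
\[
 \theta=\rho T,\qquad L=\log(\theta/\eps),\qquad y=\Omega L/\rho .
\]

\begin{theorem}\label{main}
There are absolute constants $c>0$ and $\theta_0$ such that, if $0<\Omega\le\rho$, $\theta\ge\theta_0$ and $\theta\e^{-\theta}\le\eps\le1/4$, then
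\begin{equation}\label{law}
 c\,\theta\,\frac{y}{\log(1+y)}\le M\le17\,\theta\,\frac{y}{\log(1+y)} .
\end{equation}
The upper bound is attained by a deterministic method. The lower bound remains true if $H_1$ and $H_2$ are given explicitly to the algorithm. If $\eps\le\theta^{-19}$, it holds already for problems with $H_2=0$ and $H_1$ diagonal.
\end{theorem}

A product yields $H(t)v$ for every $t$, and three such vectors determine a product. Hence (\ref{law}), with other constants, also holds if one counts evaluations of $H(t)v$.

\begin{theorem}\label{slow}
Let $\theta\to\infty$ with $\eps\le1/4$, $L=o(\theta)$ and $y\to0$. Then $M=(1+o(1))\theta$, and this is attained by a deterministic method.
\end{theorem}

That method uses complex vectors, and so spends about $2\theta$ real products. Splitting methods act instead on $q=\mathrm{Re}\,u$ and $p=\mathrm{Im}\,u$ through the symplectic shears
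\begin{equation}\label{shears}
 \mathcal A(X)=\begin{pmatrix}I&X\\0&I\end{pmatrix},\qquad
 \mathcal B(X)=\begin{pmatrix}I&0\\-X&I\end{pmatrix}.
\end{equation}
Here $X$ is a real linear combination of $H_0,H_1,H_2$, so a shear costs one real product.

\begin{theorem}\label{split}
Let $\theta\to\infty$ with $\eps\le1/4$, $L=o(\theta)$ and $(\Omega/\rho)^2\theta L^3=o(\eps^2)$. There is a composition of $(1+o(1))\theta$ shears (\ref{shears}), with random coefficients that do not depend on the matrices, which meets the tolerance with probability tending to one. Every algorithm needs at least $(1-o(1))\theta$ real products.
\end{theorem}

From now on time is rescaled so that $\rho=1$. Thus $T=\theta$ and $y=\Omega L$.

\section{Analysis of methods based on matrix--vector products}\label{sec3}

We first reduce the lower bound to the design of small driven systems that transmit many signals through a single bond. We then design two such systems, one for small and one for moderate tolerances.

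\subsection{Theoretical analysis}

Let $V_1,\dots,V_n$ be independent Haar distributed real orthogonal matrices. Suppose that an algorithm adaptively asks \emph{questions} of the form $V_jx$ or $V_j^Tx$ with $x$ real. Its \emph{record} consists of its random numbers, its questions and the answers. Let $S_j$ be spanned by the vectors submitted to $V_j$ and the answers received from $V_j^T$, and let $P_j$ be the orthogonal projection onto $S_j$. The following fact is standard; compare \cite[Theorem 3.1]{DEM}.

\begin{proposition}\label{haar}
The record determines $V_jP_j$. Conditionally on the record, the $V_j$ are independent, and $V_j$ restricted to $S_j^\perp$ is a uniformly distributed isometry onto $(V_jS_j)^\perp$.
\end{proposition}

\begin{proof}
We use induction on the number of questions. A new question $V_jx$ reveals only the image of $(I-P_j)x$. A uniform isometry, conditioned on the image of one vector, is uniform between the orthogonal complements. The other matrices are unaffected. For a question $V_j^Tx$, apply the same argument to the inverse isometry.
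\end{proof}

In particular the \emph{reflection} $V_j\mapsto V_j(2P_j-I)$ preserves the record, the output and the conditional law. Suppose that the Hamiltonian depends on the $V_j$ and that, for a given record, a reflection always moves $u(T)$ by more than $2\eps$. Then the conditional probability of success is at most $1/2$.

Our first application is a form of the familiar fact that one product advances a wave by one lattice site.

\begin{proposition}\label{auto}
Let $0<\eta<1$, $\eps\le1/4$ and $T\ge T_0(\eta)$. Then $M>(1-\eta)T$, even for problems with $H_1=H_2=0$.
\end{proposition}

\begin{proof}
On $\ell^2(\mathbb Z)$ let $(h\psi)_j=(\psi_{j-1}+\psi_{j+1})/2$ and $(X\psi)_j=j\psi_j$. The velocity $v=i[h,X]$ commutes with $h$ and has spectrum $[-1,1]$. Fix a unit vector $\psi$, finitely supported in $j\le0$, with $\|(v-1)\psi\|\le\eta/10$, and let $\psi(t)=\e^{-ith}\psi$. Since $\e^{iTh}X\e^{-iTh}=X+Tv$, for large $T$ we have $\|(X-T)\psi(T)\|\le\eta T/5$. The part of $\psi(T)$ on $j\le(1-\eta)T$ thus has norm at most $1/5$. Restrict $h$ to a finite interval so long that the part on $j>(1-\eta)T$ still has norm at least $0.9$.

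Let $H_0$ be obtained from $h\otimes I_N$ by putting $V_j/2$ in block $(j,j-1)$, and its transpose in block $(j-1,j)$, for each $j\ge1$. This is an orthogonal conjugation, so $\|H_0\|\le1$. Take $u_0=\psi\otimes z_0$ with $z_0$ a fixed real unit vector. For $j\ge1$, block $j$ of $u(T)$ is $\psi_j(T)z_j$, where $z_j=V_jz_{j-1}$.

Suppose that $m\le(1-\eta)T$ products are used. Each is determined by a round of four questions about every $V_j$. In round $i$ we also reveal $V_iz_{i-1}$. All the spaces $S_j$ have dimension at most $5m$. Let $\kappa_i=\|P_{i+1}z_i\|$, evaluated after round $i$, so that $\kappa_0=0$.

Condition on the first $i-1$ rounds. The space $S_{i+1}$ after round $i$ then depends only on $V_{i+1}$. By Proposition \ref{haar}, $z_i$ is the sum of a vector of norm $\kappa_{i-1}$ and a vector of norm at most one, independent of $V_{i+1}$, whose direction is uniform in a space of dimension at least $N-5m$. Hence
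\[
 \E\kappa_i\le\E\kappa_{i-1}+\sqrt{5m/(N-5m)} .
\]
For large $N$ we get $\kappa_m\le1/2$ with probability greater than $5/6$. In that case, reflecting $V_{m+1}$ moves every $z_j$ with $j>m$ by at least $\sqrt3$, and so moves $u(T)$ by more than $2\eps$. The probability of success is less than $1/2+1/6$.
\end{proof}

To go beyond linear cost we need the following notion. Call a Hermitian matrix function \emph{monochromatic} if it is a combination of $1$, $\cos\Omega t$ and $\sin\Omega t$ with constant matrix coefficients. A \emph{$K$-channel with gain $\lambda>0$} consists of
\begin{itemize}
\item $K$ transmitters, each given by a monochromatic $A_a(t)$, a real vector $\gamma_a$ and an initial vector $\xi_a$ with $\|\xi_a\|\le1$;
\item one receiver, given by a monochromatic $B(t)$, a real vector $\gamma$ and a matrix $\Pi$ with $K$ rows and $\|\Pi\|\le1$.
\end{itemize}
Two conditions are imposed for each $a=1,\dots,K$. First, the Hamiltonian
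\[
 H^{(a)}(t)=\begin{pmatrix}A_a(t)&\gamma_a\gamma^T\\ \gamma\gamma_a^T&B(t)\end{pmatrix}
\]
has norm at most one. Second, if $v_a$ is the second block at time $T$ of the solution starting from $(\xi_a,0)$, and $e_a$ is the $a$th coordinate vector, then
\begin{equation}\label{chan}
 \|\Pi v_a-\lambda e_a\|\le\lambda/4 .
\end{equation}

\begin{proposition}\label{reduce}
If a $K$-channel with gain $\lambda\ge4\eps$ exists, then $M>K/16$, even if $H_1$ and $H_2$ are known. If $A_a$ and $B$ are diagonal and have no sine term, one may take $H_1$ diagonal and $H_2=0$.
\end{proposition}

\begin{proof}
Let $V$ be Haar distributed of order $K$, and set
\[
 H(t)=\begin{pmatrix}\bigoplus_aA_a(t)&\Gamma^T\\ \Gamma&B(t)\otimes I_K\end{pmatrix},\qquad
 \Gamma(x_1,\dots,x_K)=\sum_a(\gamma_a^Tx_a)\,\gamma\otimes Ve_a .
\]
This is $\bigoplus_aH^{(a)}(t)$ conjugated by $I\oplus(I\otimes V)$. So $\|H(t)\|\le1$, and only the constant term depends on $V$. For $u_0=K^{-1/2}(\xi_1,\dots,\xi_K,0)$, the second block of $u(T)$ is $K^{-1/2}\sum_av_a\otimes Ve_a$. Applying $\Pi\otimes I$ gives the matrix $K^{-1/2}\beta V^T$, where $\beta$ has columns $\Pi v_a$. By (\ref{chan}), $\|\beta-\lambda I\|_F\le\lambda\sqrt K/4$.

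To obtain real symmetric matrices, replace $H$ by $\mathrm{Re}\,H\otimes I_2+\mathrm{Im}\,H\otimes J$, where $J=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. A fixed unitary change of basis turns this matrix into $H\oplus\overline H$, and we place $u_0$ in the first summand. One product is now determined by eight questions about $V$.

After at most $K/16$ products, the projection $P$ of Proposition \ref{haar} has rank at most $K/2$. Reflecting $V$ then moves $u(T)$ by at least
\[
 2K^{-1/2}\|\beta(I-P)\|_F\ge2\lambda\Big(\frac1{\sqrt2}-\frac14\Big)>2\eps .
\]
The probability of success is at most $1/2$.
\end{proof}

\subsection{Lower estimates}

Throughout this subsection $0<\Omega\le1$, and $T$ exceeds a large absolute constant. By averaging over translations, a set of measure $\mu$ contains at least $\mu/\Delta$ points of some translate of $\Delta\mathbb Z$. We use this twice.

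For small tolerances a weakly coupled channel suffices.

\begin{proposition}\label{weak}
If $20\log T\le L\le T$ and $y\ge20$, there is a $K$-channel with gain at least $4\eps$ and $K\ge c_1Ty/\log(1+y)$, where $c_1>0$ is absolute. Its matrices $A_a$ and $B$ are diagonal and have no sine term.
\end{proposition}

\begin{proof}
Put
\[
 d=\lfloor L/10\rfloor,\qquad D=4^d,\qquad h=\frac1{8\Omega d}\le\frac18,\qquad
 k=\Big\lfloor\frac{d\log2}{\log(1+\pi/h)}\Big\rfloor .
\]
Then $1\le k\le d$, and $k$ is at least a constant times $L/\log(1+y)$. Choose $K\ge k\Omega T/(4\pi)$ frequencies $\nu_a$ on a translate of $(2\pi/T)\mathbb Z$ inside
$\bigcup_{j=1}^k[(j-\frac34)\Omega,(j-\frac14)\Omega]$. This $K$ has the required size, and $K\le T^2$. The functions $\e^{-i\nu_at}$ are orthogonal on $[0,T]$.

We first synthesize these functions from scalar driven oscillators. Let $\zeta=\e^{-i\Omega t}$ and $s=\sin\Omega t$, so that $\zeta^2=1-2is\zeta$. By induction, $\zeta^j=Q_j(s)+R_j(s)\zeta$ with polynomials satisfying $|Q_j(s)|+|R_j(s)|\le(1+2|s|)^j$ for all complex $s$. If $\nu_a$ lies in the $j$th interval and $x=\nu_a-j\Omega$, then
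\[
 \e^{-i\nu_at}=\e^{-ixt}Q_j(s)+\e^{-i(x+\Omega)t}R_j(s),\qquad |x|,\ |x+\Omega|\le3/4 .
\]

Substitute $s=h^{-1}\arcsin z$. As functions of $z$, both $Q_j$ and $R_j$ are analytic in the unit disc and bounded there by $(1+\pi/h)^k\le2^d$. Their Taylor coefficients obey the same bound. Truncate both series at degree $d$. For real $t$ we have $|z|=|\sin(hs)|\le1/8$, so the total error is at most $1/D$. Each power $z^n$ with $n\le d$ is a combination of functions $\e^{-i\alpha s/\Omega}$ with $|\alpha|\le\Omega hd=1/8$, whose coefficients have total modulus one. We have obtained finite sums
\[
 F_a(t)=\sum_lc_{al}\exp\Big(-ix_{al}t-i\alpha_{al}\frac{\sin\Omega t}{\Omega}\Big),\qquad
 |F_a(t)-\e^{-i\nu_at}|\le\frac1D,
\]
with $|x_{al}|\le3/4$, $|\alpha_{al}|\le1/8$, $c_{al}\ne0$ and $\sum_l|c_{al}|\le2(d+1)2^d\le D$.

Now define
\[
 A_a(t)=\mathrm{diag}_l(x_{al}+\alpha_{al}\cos\Omega t),\qquad
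 (\mu_a)_l=\sqrt{|c_{al}|/D},\qquad (\xi_a)_l=\frac{c_{al}}{\sqrt{|c_{al}|D}} .
\]
The vectors $\mu_a$ and $\xi_a$ have norm at most one. The evolution $\xi_a(t)$ of $\xi_a$ under $A_a$ satisfies $\mu_a^T\xi_a(t)=F_a(t)/D$. Take
\[
 B=\bigoplus_bA_b,\qquad \gamma=K^{-1/2}\bigoplus_b\mu_b,\qquad \gamma_a=w\mu_a,\qquad wT=\frac1{4\sqrt KD^2}.
\]
Let row $b$ of $\Pi$ be $i\,\xi_b(T)^*$, supported on the $b$th summand. Then $\|\Pi\|\le1$ and $\|H^{(a)}\|\le7/8+w\le1$.

By Duhamel's formula, the term of first order in $w$ of $(\Pi v_a)_b$ is
\[
 \frac{\lambda}{T}\int_0^T\overline{F_b(t)}F_a(t)\,dt,\qquad
 \lambda=\frac{wT}{\sqrt KD^2}=\frac1{4KD^4}.
\]
It differs from $\lambda\delta_{ab}$ by at most $3\lambda/D$. The remainder of $\Pi v_a$ has norm at most $(wT)^2/2=\lambda/8$. Since $D\ge T^{2.7}/4$, we have $3\sqrt K/D\le1/8$, and (\ref{chan}) follows. Finally,
$\lambda\ge\frac14T^{-2}\e^{-0.56L}\ge4T\e^{-L}=4\eps$.
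\end{proof}

For moderate tolerances the gain must be of order one, which is outside the reach of first order perturbation theory. We use complete Rabi transitions instead.

\begin{proposition}\label{strong}
Let $r\ge1$ be an integer with $40\,r\log(512(r+1))\le\Omega\log T$. Then there is a $K$-channel with gain $1$ and $K\ge rT/(64\pi)$.
\end{proposition}

\begin{proof}
Put $j_0=\lceil1/(2\Omega)\rceil$, so that $1/2\le j_0\Omega\le1$. Put $k=rj_0$ and $Z=(512(r+1))^{2k}$. The hypothesis gives $Z\le T^{1/20}$. Terms $o(1)$ below tend to zero as $T\to\infty$, uniformly in all other parameters.

\emph{The chain.} Consider the path with sites $-k,\dots,-1,1,\dots,k$ and coordinate vectors $f_j$. Let $h$ be the tridiagonal matrix on this path with diagonal entries $|j|\Omega$ and off-diagonal entries $1/8$. Let $p_j$ be the characteristic polynomial of the block of $h$ on the sites $j+1,\dots,k$, with $p_k=1$. By Cramer's rule,
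\begin{equation}\label{cramer}
 f_j^T(\nu-h)^{-1}f_{-j}=\frac{8^{-(2j-1)}p_j(\nu)^2}{\det(\nu-h)} .
\end{equation}

For $j=j_0,2j_0,\dots,k$ consider the windows $I_j=[j\Omega,j\Omega+\frac14]$. They are at distance at least $1/4$ from each other. Remove from $I_j$ the points within $1/(64k)$ of the spectrum of $h$, a set of measure at most $1/16$. Remove also the points where $|p_j|<64^{-k}$. These have measure at most $1/16$, by P\'olya's theorem: for a monic real polynomial $p$ of degree $n\ge1$, the set $\{x\in\mathbb R:|p(x)|\le\delta^n\}$ has measure at most $4\delta$.

At least half of each window remains. In the remaining set choose $K\ge rT/(64\pi)$ frequencies $\nu_a\in I_{j(a)}$ on a translate of $(8\pi/T)\mathbb Z$. Note that $K\le ZT$. Since $|\det(\nu_a-h)|\le(r+1)^{2k}$, formula (\ref{cramer}) gives
\begin{equation}\label{green}
 \|(\nu_a-h)^{-1}\|\le64k\le Z,\qquad |f_{j(a)}^T(\nu_a-h)^{-1}f_{-j(a)}|\ge1/Z .
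\end{equation}

\emph{Source and detectors.} Fix $a$, and write $\nu=\nu_a$ and $j=j(a)$. We enlarge $h$ to a real symmetric matrix $\mathbf h_a$. For every $b=1,\dots,K$ add a detector site $d_b$ with diagonal entry $\nu_b$, coupled to $f_{j(b)}$ with strength $w=T^{-3/4}$. Add also one source site $s$, coupled to $f_{-j}$ with strength $w_a$. To specify the source, set
\[
 \Sigma=w^2\sum_{b\ne a}\frac{f_{j(b)}f_{j(b)}^T}{\nu-\nu_b},\qquad R=(\nu-h-\Sigma)^{-1}.
\]
We have $\|\Sigma\|\le T^{-1/2}(1+\log K)\le T^{-1/3}$. The resolvent identity and (\ref{green}) give $\|R\|\le2Z$ and $|R_{j,-j}|\ge1/(2Z)$. Define $w_a$ by
\[
 w\,w_aR_{j,-j}=g:=\frac{\pi}{2T},\qquad\mbox{so that}\qquad |w_a|\le\pi ZT^{-1/4}.
\]
Give the source the diagonal entry $\nu-w_a^2R_{-j,-j}=\nu+o(1)$.

\emph{The transition.} For a vector $x$ on the chain, put
\[
 \mathcal Dx=x+\sum_{b\ne a}\frac{w\,x_{j(b)}}{\nu-\nu_b}\,d_b .
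\]
The vector $(\mathbf h_a-\nu)\mathcal Dx$ vanishes on the detectors $b\ne a$ and equals $-R^{-1}x$ on the chain. Its components on $s$ and $d_a$ are $w_ax_{-j}$ and $wx_j$. Therefore $\varphi=s+w_a\mathcal DRf_{-j}$ and $\chi=d_a+w\mathcal DRf_j$ satisfy
\begin{equation}\label{rabi}
 (\mathbf h_a-\nu)\varphi=g\,d_a,\qquad (\mathbf h_a-\nu)\chi=g\,s+w^2R_{jj}\,d_a .
\end{equation}

The part of $\varphi-s$ on the chain has norm at most $2Z|w_a|=o(1)$. Its part on the detectors of other windows has norm at most $8Zw|w_a|\sqrt K=o(1)$. On the detectors $b\ne a$ of the same window its entries are $g/(\nu-\nu_b)$, with total norm at most
\[
 \frac{gT}{8\pi}\Big(\sum_{n\ne0}n^{-2}\Big)^{1/2}=\frac{\pi}{16\sqrt3}<0.114 .
\]
Similarly $\|\chi-d_a\|\le2Zw(1+wT)=o(1)$.

Let $\psi(t)=\cos(gt)\varphi-i\sin(gt)\chi$. By (\ref{rabi}),
\[
 i\dot\psi-(\mathbf h_a-\nu)\psi=g\cos(gt)(\chi-d_a)-ig\sin(gt)(\varphi-s)+i\sin(gt)w^2R_{jj}d_a .
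\]
Integrating over $[0,T]$ and using $\psi(0)=\varphi$, $\psi(T)=-i\chi$, we get
\begin{equation}\label{transfer}
 \|\e^{-iT(\mathbf h_a-\nu)}s+i\,d_a\|\le2\|\varphi-s\|+2\|\chi-d_a\|+2Zw^2T\le\frac14 .
\end{equation}

\emph{Leaving the rotating frame.} Let $\Lambda$ be diagonal, with entry $|l|$ on the chain site $l$, entry $j(b)$ on $d_b$ and entry $j$ on $s$. Define
\[
 H^{(a)}(t)=\e^{i\Omega t\Lambda}(\mathbf h_a-\Omega\Lambda)\e^{-i\Omega t\Lambda}.
\]
Its propagator is $\e^{i\Omega t\Lambda}\e^{-it\mathbf h_a}$. It is monochromatic, because the entries of $\Lambda$ on coupled sites differ by at most one. Bounding separately the diagonal, the chain and the added couplings gives
\[
 \|H^{(a)}(t)\|\le\tfrac14+o(1)+\tfrac14+w\sqrt K+|w_a|\le1 .
\]

The transmitter is the source together with the negative sites, and $\xi_a=s$. The receiver is formed by the positive sites and all detectors, and does not depend on $a$. The two are joined only by the constant entry $1/8$ between the sites $-1$ and $1$. Let row $b$ of $\Pi$ be $i\e^{iT(\nu_b-j(b)\Omega)}d_b^T$. Then (\ref{transfer}) implies (\ref{chan}) with $\lambda=1$.
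\end{proof}

\medskip
\begin{proof}[Proof of the lower bound in Theorem \ref{main}]
If $y\le6000$, then $y/\log(1+y)$ is bounded and Proposition \ref{auto} suffices. Let $y>6000$. If $L\ge20\log T$, that is, $\eps\le T^{-19}$, combine Propositions \ref{reduce} and \ref{weak}. Otherwise $\Omega\log T>y/20$. Let $r$ be the largest integer with $800\,r\log(512(r+1))\le y$. Then $r\ge1$, and $r$ is at least a constant times $y/\log(1+y)$. Propositions \ref{reduce} and \ref{strong} give $M>rT/(1024\pi)$.
\end{proof}

\section{On the construction of methods with optimal cost}\label{sec4}

\subsection{Polynomial methods}

The methods of this subsection use the Taylor coefficients of the solution, with an order proportional to $L$, as is usual for Taylor methods \cite{JZ}. Write $H(t_0+z)=\sum_nH^{[n]}z^n$ and $u(t_0+z)=\sum_nc_nz^n$. Then
\[
 i(n+1)c_{n+1}=\sum_{l=0}^nH^{[n-l]}c_l .
\]
Each $H^{[n]}$ is a known combination of $H_0,H_1,H_2$. Hence $c_1,\dots,c_m$ cost $m$ products in all.

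The function $H$ is entire of exponential type at most $\Omega$ and bounded by one on the real axis. The Phragm\'en--Lindel\"of principle gives $\|H(t+is)\|\le\e^{\Omega|s|}$. Let $U(z)$ be the propagator from the real time $t_0$ to $t_0+z$. Integrating first along the real axis and then vertically, we find
\begin{equation}\label{growth}
 \|U(z)\|\le\exp\big((\e^{\Omega|\mathrm{Im}\,z|}-1)/\Omega\big).
\end{equation}
Since the exact propagators are unitary, $n$ steps with operator error $\delta$ have total error at most $(1+\delta)^n-1$. This is at most $\eps$ if $n\delta\le\eps/2$.

\medskip
\begin{proof}[Proof of the upper bound in Theorem \ref{main}]
Let $R=\log(1+y)/\Omega$. Then $1\le R\le L\le T$, and $\|U(z)\|\le\e^L$ for $|z|\le R$. Use $n=\lceil2T/R\rceil\le3T/R$ equal steps of the Taylor method of order $m=\lceil5L\rceil$. By Cauchy's estimates, $\delta\le\e^L2^{-m}\le\e^{-2.4L}$. Thus $n\delta\le3\eps\,\e^{-1.4L}\le\eps/2$. The cost is $nm\le17TL/R$.
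\end{proof}

\medskip
For the sharp constant we apply the Chebyshev expansion to the time derivative instead of the Hamiltonian, in the spirit of \cite{PKM}. We need the following classical estimate. For each $\sigma>1$ there are $C,c>0$ such that the Chebyshev truncation $P$ of $\e^{i\tau x}$ on $[-\sigma,\sigma]$, of degree $m\ge\sigma^2\tau+l$ with $\tau,l\ge0$, satisfies
\begin{equation}\label{cheb}
 |P(x)-\e^{i\tau x}|\le C\e^{-c(\tau+l)},\qquad |x|\le\sigma .
\end{equation}
Indeed, Bernstein's bound for the error is $2\e^{\sigma\tau\sinh a-ma}/(\e^a-1)$ for every $a>0$, and we may fix $a$ with $\sinh a\le a\sqrt\sigma$.

\medskip
\begin{proof}[Proof of Theorem \ref{slow}]
The lower bound is Proposition \ref{auto}. Fix $\sigma\in(1,2)$; constants below depend only on $\sigma$. Choose a step $\tau\in[AL,2AL]$ with $T/\tau$ an integer, where $A$ is a large constant. Then $\tau\to\infty$ and $\Omega\tau\to0$.

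Let $G(z)=\sin^2(z/\tau)/(z/\tau)^2$ and $W=GU$. By Plancherel's theorem, $\int|G(t+is)|\,dt\le\pi\tau\e^{2|s|/\tau}$. Shifting the contour in $\widehat W(x)=\int W(t)\e^{-ixt}dt$ and using (\ref{growth}) gives, for every $s\ge0$,
\[
 \|\widehat W(x)\|\le\pi\tau\exp\big(-bs+(\e^{\Omega s}-1)/\Omega\big),\qquad b=|x|-2/\tau .
\]
For $|x|\le\sigma$ take $s=0$. For $|x|>\sigma$ take $s=(\log b)/\Omega$. The exponent is then $-(b\log b-b+1)/\Omega\le-c|x|/\Omega$.

Let $P$ be as in (\ref{cheb}) with $m=\lceil\sigma^2\tau\rceil$. For $|x|>\sigma$, the extremal property of Chebyshev polynomials gives $|P(x)|\le C(2|x|)^m\le C\e^{m|x|}$. Eventually $c/\Omega\ge m+\tau$, and so
\[
 \big\|W(\tau)-\big(P(-i\partial_z)W\big)(0)\big\|
 \le\frac1{2\pi}\int|\e^{i\tau x}-P(x)|\,\|\widehat W(x)\|\,dx\le C\tau\e^{-c'\tau}.
\]
The step operator $G(\tau)^{-1}(P(-i\partial_z)W)(0)$ is a known combination of the first $m+1$ Taylor coefficients of $U$, so applying it costs $m$ products. Since $G(\tau)=\sin^21$, its error is at most $\eps/(2T)$ if $A$ is large. The total cost is $(\sigma^2+o(1))T$, and $\sigma$ is arbitrarily close to one.
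\end{proof}

\medskip
Both constructions apply unchanged to any Hermitian finite sum $H(t)=\sum_lf_l(t)H_l$ that is bounded by $\rho$ on the real axis, if the $f_l$ are known entire functions of exponential type at most $\Omega$ and a product returns all the $H_lv$. This includes band-limited pulses.

\subsection{Symplectic splitting methods}

In the variables $(q,p)$, the operator $\e^{-i\tau H}$ becomes $O(\tau H)$, where $O(x)=\cos x\,I+\sin x\,J$. We need an auxiliary estimate for constant $H$. Its proof follows the design procedure of \cite{BCM11}: choose two scalar polynomials, complete them to a matrix of determinant one, and factor that matrix as in \cite{BCM08}.

\begin{proposition}\label{block}
Let $0<\eta\le1$, $\tau\ge0$, $0<\delta\le1/2$ and $\ell=\log((2+\tau)/\delta)$. Some product of at most $(1+\eta)\tau+C_\eta\ell$ matrices $\mathcal A(a_jx)$, $\mathcal B(b_jx)$ with real coefficients is within $\delta$ of $O(\tau x)$ for all $x\in[-1,1]$.
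\end{proposition}

\begin{proof}
Let $\sigma=1+\eta/3$, $m=\lceil\sigma^2\tau+C_0\ell\rceil$ and $\delta_1=c_0\delta^2/m^2$. Here $c_0$ is a small absolute constant, and $C_0$ is so large that the error in (\ref{cheb}) is at most $\delta_1$. Subtracting a constant from $P$ gives $p_0+iq_0$ with $p_0$ real and even, $q_0$ real and odd, $p_0(0)=1$, and error at most $2\delta_1$.

We first keep this polynomial away from zero. Cut $[-\delta_1,\delta_1]^2$ into $(4m)^2$ equal cells and consider the curve $(-p_0(x)/x^2,-q_0(x)/x)$, $x\ge1$. Each coordinate is constant or takes a given value at most $m$ times. The curve therefore enters at most $2m(4m+1)+1<16m^2$ open cells. Let $(\lambda_1,\lambda_2)$ be the centre of a cell that it misses. Then $F_1=p_0+\lambda_1x^2+i(q_0+\lambda_2x)$ satisfies
\[
 |F_1(x)|\ge\frac{\delta_1}{4m}\quad(|x|\ge1),\qquad |F_1(x)-\e^{i\tau x}|\le6\delta_1\quad(|x|\le\sigma).
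\]
Markov's inequality in the variable $x^2$ gives $|F_1|^2\ge1-\delta_2x^2$ on $[-\sigma,\sigma]$, where $\delta_2=26m^2\delta_1$.

With $T_l$ the Chebyshev polynomial, put
\[
 F=F_1\cdot\big(1+\delta_2x^2(1+T_l(x)^2)\big).
\]
Choose $l=\mathcal O_\eta(\ell)$ with $\delta_2T_l(\sigma)^2\ge4m/\delta_1$. Then $|F|\ge1$ on the whole real axis, $F(0)=1$, and $F=\e^{i\tau x}+\mathcal O(\delta_2)$ on $[-1,1]$. Write $F=p_1+iq_1$. By spectral factorization, the even nonnegative polynomial $|F|^2-1$ equals $p_2^2+q_2^2$, with $p_2$ real and even and $q_2$ real and odd. The matrix
\[
 \mathcal K=\begin{pmatrix}p_1+p_2&q_1+q_2\\ q_2-q_1&p_1-p_2\end{pmatrix}
\]
has determinant one and degree $n\le m+2l+2$, and $\mathcal K(0)=I$. On $[-1,1]$ its distance from $O(\tau x)$ is $\mathcal O(\sqrt{\delta_2})$, which is at most $\delta/2$ if $c_0$ is small.

It remains to approximate $\mathcal K$ arbitrarily well by a product of $n$ shears. By symmetry we may assume that its first column $(\alpha,\beta)^T$ has degree $n$. Since $\alpha$ and $\beta$ are coprime, the map $(f,g)\mapsto\alpha g-\beta f$ sends the pairs with $f$ odd, $g$ even and degree at most $n$ onto the even polynomials of degree at most $2n$. Surjectivity is an open condition. Thus every nearby column of degree $n$ with the same parities and the same value at zero can be completed to a nearby matrix $\mathcal K'$ of the same form, with degree $n$ and determinant one.

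For a generic such column, the Euclidean algorithm reaches $(1,0)^T$ in $n$ steps, with all quotients multiples of $x$. Indeed, the successive leading coefficients are rational functions of the data, and a product of $n$ alternating shears shows that none vanishes identically. Hence $\mathcal K'=\mathcal K''\mathcal A(f)$ with $f$ odd, where $\mathcal K''$ is a product of $n$ shears whose second column has degree less than $n$. Since $\mathcal K'$ has degree $n$, we must have $f=0$.
\end{proof}

We now freeze the Hamiltonian on each step and compensate by one kick at a random time. Such sampling in the interaction picture is familiar from quantum simulation \cite{RRW}.

\medskip
\begin{proof}[Proof of Theorem \ref{split}]
The lower bound is again Proposition \ref{auto}. Fix $\eta$ and a large $A$, and take $n=T/\tau$ steps of length $\tau\in[AL,2AL]$. On the step starting at $t_0$, draw $s$ uniformly from $[0,\tau]$, independently of the other steps. Put $\bar H=H(t_0)$, $X=\tau(H(t_0+s)-\bar H)$ and
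\[
 S=O((\tau-s)\bar H)\,\mathcal B(X)\mathcal A(X)\,O(s\bar H).
\]
Bernstein's inequality gives $\|\dot H\|\le\Omega$. Hence $\|X\|\le\omega:=\Omega\tau^2$, and $n\omega^2=\Omega^2\tau^3T=o(\eps^2)$.

The matrix $\mathcal B(X)\mathcal A(X)$ is within $\omega^2$ of $I+J\otimes X$. The mean of the resulting first order term of $S$ is exactly the first order Duhamel term of the true step propagator $U$. For small $\omega$ it follows that
\[
 \|S-U\|\le3\omega,\qquad \|\E S-U\|\le2\omega^2,\qquad \|S\|\le1+2\omega^2 .
\]

Pull the numerical solution back to time zero with the exact, orthogonal, propagator. Starting from a real unit vector $z_0$, we obtain $z_n=(I+\Delta_n)\cdots(I+\Delta_1)z_0$. The $\Delta_j$ are independent, with $\|\Delta_j\|\le3\omega$ and $\|\E\Delta_j\|\le2\omega^2$. Thus $\E\|z_n\|^2\le\e^{13n\omega^2}$ and $\|\E z_n-z_0\|\le\e^{2n\omega^2}-1$. Consequently
\[
 \E\|z_n-z_0\|^2=\E\|z_n\|^2-1-2z_0^T(\E z_n-z_0)=\mathcal O(n\omega^2)=o(\eps^2).
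\]

Finally, replace each of the $2n$ rotations by the product of Proposition \ref{block} with $\delta=\eps/T$. The bound on $\|S\|$ shows that this changes the result by $\mathcal O(n\delta)=o(\eps)$. The tolerance is therefore met with probability tending to one. A step contains at most $(1+\eta)\tau+\mathcal O_\eta(L)$ shears, so the total is at most $(1+2\eta)T$ if $A$ is large.
\end{proof}

\section{Concluding remarks}\label{sec5}

The parameter $y=(\Omega/\rho)\log(\theta/\eps)$ separates two situations. If the grid is refined while $\Omega$, $T$ and $\eps$ stay fixed, then $\rho\to\infty$ and Theorem \ref{split} applies. The field then costs asymptotically nothing, and a splitting method with two shears per stage attains the optimal scaled time step $2$. If instead $T\to\infty$ with $\rho$, $\Omega\le\rho$ and $\eps$ fixed, the worst-case cost grows like $T\log T/\log\log T$. In the whole range of Theorem \ref{main}, a method that meets the tolerance on all problems has an average scaled step of at most a constant times $\log(1+y)/y$. No choice of order, number of stages or coefficients avoids this bound.

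These are worst-case statements about the number of products. The dimension of the hard problems grows with $\theta$, as it must, and their matrices are not discretized differential operators. Methods that exploit smooth data or commutator bounds, as in \cite{HL}, may do better on such operators. The constant $c$ in (\ref{law}) is very small. We have not analysed rounding errors or the size of the coefficients in Proposition \ref{block}.

Three cases remain open: frequencies $\Omega\gg\rho$; the lower bound for $H_2=0$ when $\eps>\theta^{-19}$; and the leading constant for real products, which lies between $1$ and $2$, when Theorem \ref{slow} applies but Theorem \ref{split} does not.

\end{document}
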